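# On Multilabel Classification and Ranking with an Unknown Copula: Five Regret Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online multilabel prediction when only the displayed labels are observed, the label marginals follow a generalized linear model, and the labels depend on one another through an unknown copula. We determine the minimax regret of every loss function. Up to logarithmic factors it is one of $0$, $T^{1/2}$, $T^{2/3}$, $T^{3/4}$ and $T$, and the rate can be read off the monomials of the loss. One algorithm, running in time polynomial in the horizon and the feature dimension, attains all the nontrivial sublinear rates. The ranking loss of Gentile and Orabona, whose rate is $T^{1/2}$ for independent labels, has rate $T^{2/3}$. Upper confidence algorithms cannot do better than $T^{3/4}$ on it. The F-measure, Jaccard and subset 0/1 losses have rate $T^{3/4}$.

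## 1 Introduction

Suppose a news site has room for two headlines. It knows how likely the current reader is to click on each story, and it is charged whenever an ignored headline sits above a clicked one. Two stories that appeal to the same readers rarely incur this charge, while two stories with disjoint audiences often do. So the click probabilities do not determine the best page. The site must also learn how clicks go together, at every level of popularity, from the stories it happens to display.

Gentile and Orabona [16] introduced a model for problems of this kind. A learner sees a feature vector, displays a list of labels, and is told which of them are relevant. Each label has a generalized linear marginal, and the copula joining the marginals is left unspecified. They proved $\tilde O(\sqrt T)$ regret for a cost-sensitive Hamming loss, to which the copula is irrelevant. For their ranking loss they had to assume independent labels, and they remarked that dependence would call for an upper confidence value for each pair of labels. They left the F-measure, the 0/1 loss and average precision for future work.

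We ask how much it costs, for a given loss, not to know the copula, and whether pairwise upper confidence values are the right remedy.

### 1.1 Related work

Which multilabel losses can be minimized from the marginals alone is studied in [10]. Regret rates for ranking with top-$k$ feedback, without features, are given in [26].

Our problem is a partial monitoring game with side information [5]. Finite games have one of four minimax rates, $0$, $T^{1/2}$, $T^{2/3}$ and $T$ [4, 23], and so do linear games with finitely many actions [18]. With infinitely many outcomes, every exponent between $1/2$ and $1$ can occur [21]. We take from this literature the notions of cell and neighbor, the monotone paths of [23], and the two-point lower bound of [4].

Our exploration rule is an instance of the estimation-to-decisions principle [14], analyzed by inverse gap weighting [1, 15]. The closest work is by Balagopalan, Qin, Jun and Zhang [3], who apply these tools to nondegenerate contextual partial monitoring. Given an estimator of the whole model with cumulative error $\mathcal E$, such reductions yield regret $\sqrt{T\mathcal E}$ in locally observable games and $T^{2/3}\mathcal E^{1/3}$ in globally observable ones. For copulas $\mathcal E$ is about $T^{1/3}$. The second bound is then $T^{7/9}$, which we show is never the right rate. Our ranking algorithm uses a log-barrier form of the same exploration rule, as in [13].

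An unknown scalar noise distribution leads to $T^{2/3}$ regret in pricing [19, 24], and costly exploration leads to $T^{3/4}$ in bilateral trade [8]. Multivariate distribution functions are known to be nearly as easy to estimate as univariate ones, both in batch regression [11] and from chosen one-bit queries [6]. Dyadic decompositions like the one we use appear in [6, 7]. The exponent $1/3$ for online regression of univariate monotone functions is from [20]. We need a multivariate forecaster for adversarial inputs, and we build a polynomial-time one from those of [2, 25] and [9]. Failures of optimism in other bandit problems are shown in [12, 22].

### 1.2 Our results

Write the loss difference of two neighboring lists as a multilinear polynomial in the labels. Each monomial gets an exponent that depends on two things: whether it involves more than one label, and whether it can be observed without paying extra. The minimax exponent is the largest of these (Theorem 3). The theorem covers every loss and every family of admissible lists, with no nondegeneracy condition.

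The upper bound treats each monomial at its own rate. The lower bound rests on a construction that works for any loss: a single copula can hide about $1/\epsilon$ independent perturbations of size $\epsilon$ along a decision boundary, even with two-dimensional features.

For the ranking loss of [16] the exponent is $2/3$, and we give a bound polynomial in the number of labels (Theorem 4). Algorithms based on valid upper confidence values have regret $\Omega(T^{3/4})$, already with three labels (Theorem 5).

### 1.3 Structure of the paper

Section 2 defines the model and the exponent of a loss. Section 3 gives the algorithm and the classification. Section 4 treats ranking, and Section 5 classifies other standard losses. The remaining proofs are in Section 6, and Section 7 lists open questions.

## 2 Model and preliminaries

A *game* consists of a family $\Pi$ of $n$ lists, that is, ordered subsets of $[K]$, and a loss $\ell_\pi:\{0,1\}^K\to\mathbb R$ for each $\pi\in\Pi$. In round $t=1,\dots,T$ an adaptive adversary chooses a unit vector $x_t\in\mathbb R^d$, and the learner chooses $\hat Y_t\in\Pi$. A label vector $y_t\in\{0,1\}^K$ is then drawn, and the learner observes $y_{i,t}$ for $i\in\hat Y_t$. We assume $d,T\ge2$, and write $I\subseteq\pi$ if all labels of $I$ occur in $\pi$.

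The marginals are those of [16]. Let $L:[-R,R]\to\mathbb R_+$ be a known nonincreasing $C^2$ function with $(L')^2\le c'_L$ and $L''\ge c''_L>0$. Put $g=-L'$ and
$$p(\Delta)=\frac{g(-\Delta)}{g(\Delta)+g(-\Delta)},\qquad p_{i,t}=p(u_i^\top x_t),$$
where $u_1,\dots,u_K$ are unknown vectors of norm at most $R$. The link $p$ is $C^1$ with $0<p'\le c_L$ for some constant $c_L$. The logistic loss gives the logistic link. The square loss with $R=1$ gives the *linear link* $p(\Delta)=(1+\Delta)/2$.

A *copula* is a distribution $\mu$ on $[0,1]^K$ with uniform marginals. The labels are
$$y_{i,t}=\mathbf 1\{\xi_{i,t}\le p_{i,t}\},$$
where $\xi_t$ is a fresh draw from a fixed, unknown and arbitrary copula. This is the usual latent variable model with no restriction on the dependence among the noise terms. Independent labels correspond to uniform $\mu$.

Let $P_t$ be the conditional law of $y_t$. It lies in the polytope $\mathcal P$ of laws on $\{0,1\}^K$ whose marginals are in $[p(-R),p(R)]$. This polytope has full dimension in the simplex, and interiors and codimensions refer to the simplex. Define
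$$r(\pi,P)=\max_{\rho\in\Pi}\langle \ell_\pi-\ell_\rho,P\rangle,\qquad R_T=\sum_{t=1}^T r(\hat Y_t,P_t).$$
The minimax regret $R_T^*$ is the infimum over algorithms of the supremum of $\mathbb E R_T$ over the $u_i$, the copula and the adversary.

The *cell* of $\pi$ is $\mathcal C_\pi=\{P\in\mathcal P:r(\pi,P)=0\}$. A list is *Pareto* if its cell has full dimension. Two Pareto lists $\pi,\pi'$ are *neighbors* if $\Phi=\mathcal C_\pi\cap\mathcal C_{\pi'}$ has codimension one. Their *tie lists* are the $\rho$ with $\Phi\subseteq\mathcal C_\rho$, and include $\pi$ and $\pi'$.

Every $f:\{0,1\}^K\to\mathbb R$ has a unique expansion $f(y)=\sum_{I\subseteq[K]}f[I]\,y^I$, where $y^I=\prod_{i\in I}y_i$. A pair of neighbors *needs* a nonempty set $I$ if $(\ell_\pi-\ell_{\pi'})[I]\ne0$. For this pair, $I$ is

- *free* if some tie list contains it;
- *costly* if some list contains it but no tie list does;
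- *hidden* if no list contains it.

Sets with $|I|\ge2$ are called *interactions*. The **exponent** $\alpha$ of the game is the largest entry of the following table that occurs for some pair of neighbors and some set it needs. If there are no neighbors, $\alpha=0$.

| | free | costly | hidden |
|---|---|---|---|
| single label | $1/2$ | $2/3$ | $1$ |
| interaction | $2/3$ | $3/4$ | $1$ |

Write $m_I(P)=\sum_yP(y)y^I$, also for signed $P$, and $m_i=m_{\{i\}}$. Then
$$m_I(P_t)=F_I\big((p_{i,t})_{i\in I}\big),\qquad\text{where } F_I(z)=\mu(\xi_i\le z_i\text{ for all }i\in I).$$
Since $\mu$ has uniform marginals, $|F_I(z)-F_I(z')|\le\|z-z'\|_1$.

The following facts are standard for the simplex [4, 23]. We include the proof for $\mathcal P$.

**Lemma 1.** *Let $\pi,\pi'$ be neighbors with common face $\Phi$.*

*(i) The loss of each tie list is a convex combination of $\ell_\pi$ and $\ell_{\pi'}$.*

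*(ii) The relative interior of $\Phi$ lies in the interior of $\mathcal P$, and only tie lists are optimal there.*

*Moreover, in any game:*

*(iii) If $\pi$ and $\pi_0$ are Pareto and $Q\in\mathcal C_{\pi_0}$, there is a path of fewer than $n$ steps between neighbors, from $\pi$ to a list with loss $\ell_{\pi_0}$, along which $r(\cdot,Q)$ does not increase.*

*Proof.* Let $D=\ell_\pi-\ell_{\pi'}$. The function $\langle D,\cdot\rangle$ is negative inside $\mathcal C_\pi$ and positive inside $\mathcal C_{\pi'}$, and $\Phi$ spans $D^\perp$. For a tie list $\rho$ we thus have $\ell_\rho-\ell_{\pi'}=\lambda D$. Optimality of $\pi'$ and $\pi$ in their cells gives $0\le\lambda\le1$, proving (i).

The hyperplane $D^\perp$ meets the interior of $\mathcal P$, which gives the first claim of (ii). On $\Phi$ the function $r(\rho,\cdot)$ is affine and nonnegative. If it vanishes at a relative interior point, it therefore vanishes on all of $\Phi$.

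The Pareto cells cover $\mathcal P$, and those with different losses have disjoint interiors. Take $Q'$ inside $\mathcal C_{\pi_0}$ and a generic $P$ inside $\mathcal C_\pi$. The segment from $P$ to $Q'$ lies in no hyperplane separating two cells, and avoids all intersections of Pareto cells of codimension at least two. So it passes from neighbor to neighbor, visiting each cell at most once. When it passes from $\rho$ to $\rho'$, the affine function $\langle\ell_\rho-\ell_{\rho'},\cdot\rangle$ turns positive, and hence is positive at $Q'$. As $Q'\to Q$, one of the finitely many paths occurs infinitely often. That path proves (iii). ∎

## 3 Algorithm and regret bounds

The algorithm estimates the marginals by the Newton-type update of [16, 17]. It learns each function $F_I$ from the estimated marginals, using the following forecaster.

**Lemma 2.** *For all integers $k,\tau\ge1$ there is a forecaster with the following guarantee. On any sequence $(z_s,b_s)\in[0,1]^k\times[0,1]$ of length $J\le T$, it predicts $\hat b_s\in[0,1]$ after seeing $z_s$. For the distribution function $F$ of every $k$-dimensional copula,*
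$$\sum_{s\le J}(b_s-\hat b_s)^2-\sum_{s\le J}(b_s-F(z_s))^2\le C_k\Big(\sqrt\tau+\frac J\tau\Big)\ln^{2k+1}T,$$
*where $C_k$ depends only on $k$. For fixed $k$ its running time is polynomial in $T$.*

Assume $0<\alpha<1$. Let $\mathcal I$ be the family of all needed sets, and $\mathcal I_c$ the subfamily of those that are costly for some pair. For a distribution $q$ on $\Pi$ put $q(I)=\sum_{\pi\supseteq I}q(\pi)$, and define
$$\omega_I(q)=\begin{cases}1&I\in\mathcal I_c,\\ q(I)&I\in\mathcal I\setminus\mathcal I_c.\end{cases}$$

> **Parameter:** $\gamma\ge1$.
>
> **Initialization:** $A_{i,0}$ is the identity and $w_{i,1}=0$, for $i\in[K]$. Each interaction $I\in\mathcal I$ has a copy of the forecaster, with $k=|I|$ and $\tau=\lceil\gamma^2\rceil$.
>
> **For** $t=1,\dots,T$:
>
> 1. Receive $x_t$. Let $w'_{i,t}$ be the projection of $w_{i,t}$ onto $\{w:|w^\top x_t|\le R\}$ in the norm of $A_{i,t-1}$. Set $\hat m_{\{i\},t}=\hat p_{i,t}=p(x_t^\top w'_{i,t})$.
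> 2. For each interaction $I\in\mathcal I$, let $\hat m_{I,t}$ be the prediction of its forecaster at $(\hat p_{i,t})_{i\in I}$.
> 3. Let $q_t$ minimize, to within $1/T$,
> $$V_t(q)=\max_{P\in\mathcal P}\Big\{\sum_\pi q(\pi)r(\pi,P)-\gamma\sum_{I\in\mathcal I}\omega_I(q)\big(m_I(P)-\hat m_{I,t}\big)^2\Big\}.$$
> 4. With probability $1/(2\gamma)$ the round is *forced*, and $\hat Y_t$ is uniform on $\Pi$. Otherwise draw $\hat Y_t\sim q_t$.
> 5. For $i\in\hat Y_t$, with $s=2y_{i,t}-1$, set
> $$A_{i,t}=A_{i,t-1}+x_tx_t^\top,\qquad w_{i,t+1}=w'_{i,t}+\frac{s\,g(s\,x_t^\top w'_{i,t})}{c''_L}A_{i,t}^{-1}x_t.$$
> For other $i$, set $A_{i,t}=A_{i,t-1}$ and $w_{i,t+1}=w'_{i,t}$.
> 6. Update the forecaster of each interaction $I\subseteq\hat Y_t$ in $\mathcal I$ with outcome $y_t^I$, unless $I\in\mathcal I_c$ and the round is not forced. A forecaster that is not updated discards the round.

**Figure 1.** The algorithm for an unknown copula.

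**Theorem 3.** *Fix a game with exponent $\alpha$ and a link. If $\alpha=0$, then $R^*_T=0$. Otherwise let $k$ be the largest size of a needed set. There are $c,C>0$, depending only on the game and on $L$, such that*
$$c\,T^\alpha\le R_T^*\le C\,T^\alpha\,(d+\ln^{2k}T)\ln T.$$
*For $0<\alpha<1$, the algorithm in Figure 1 with $\gamma=T^{1-\alpha}$ attains the upper bound.*

The order of the interactions thus affects only the constant and the logarithmic factor.

**Remark 1.** The function $V_t$ is convex, and evaluating it takes $n$ concave quadratic maximizations whose size does not depend on $T$ or $d$. For a fixed game the running time is therefore polynomial in $T$ and $d$. Both the time and the constant $C$ can be exponential in $K$ or larger.

**Remark 2.** The copula cannot be allowed to change freely with $t$. If it could, every game that needs an interaction would have linear regret. To see this, apply Lemma 9 below in each round, with $N=1$, a small constant $\epsilon$ and a fresh sign. If no interaction is needed, the upper bound uses only the marginals and survives such changes.

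## 4 On ranking with partial feedback

Let $\Pi$ consist of all lists of length $S$. The ranking loss of [16] counts the inverted pairs in the list and charges $S$ for each relevant label left out:
$$\ell_\pi(y)=\sum_{j<l}(1-y_{\pi_j})y_{\pi_l}+S\sum_{i\notin\pi}y_i=S\sum_{i\in[K]}y_i-G_\pi(y).$$
Here the *gain* is
$$G_\pi(y)=\sum_{j=1}^S(S+1-j)\,y_{\pi_j}+\sum_{j<l}y_{\pi_j}y_{\pi_l}.\tag{1}$$
For independent labels the regret is $\tilde O(\sqrt T)$ [16, Theorem 5].

To get a bound polynomial in $K$, we modify Figure 1. Let $\mathcal I$ consist of all singletons and pairs, let $\mathcal I_c=\emptyset$, use no forced rounds, and set $\tau=\lceil(S^2T/K^2)^{2/3}\rceil$. Let $\hat G_{\pi,t}$ be (1) with each $y^I$ replaced by $\hat m_{I,t}$. In Step 3 choose
$$q_t\in\arg\max_q\ \sum_\pi q(\pi)\hat G_{\pi,t}+\frac1\gamma\sum_{I\in\mathcal I}\ln q(I).\tag{2}$$

**Theorem 4.** *Let $2\le S<K$. The ranking loss has exponent $2/3$. The $\Omega(T^{2/3})$ lower bound holds even if the learner knows $u_1,\dots,u_K$ and observes all labels. For a suitable $\gamma>0$, the modified algorithm has*
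$$\mathbb ER_T=O\Big(K^{5/3}S^{1/3}T^{2/3}\ln^{5/2}T+SK^{3/2}\sqrt{dT\ln T}\Big),$$
*where the constant depends only on $L$.*

We now turn to the remedy mentioned in [16]. Give the learner $u_1,\dots,u_K$, so that only the copula is unknown. Call an algorithm *optimistic* if it plays a list maximizing an index $U_t(\pi)$ with two properties:

1. For every copula, every fixed instance sequence, every $t$ and every $\pi$, we have $U_t(\pi)\ge\langle G_\pi,P_t\rangle$ with probability at least $1/2$.
2. $U_t(\pi)$ is at most the largest expected gain of $\pi$ over all laws with the current marginals.

Any valid upper confidence values for the pair probabilities, clipped at $\min\{p_{i,t},p_{j,t}\}$ and substituted into (1), give such an index. So does maximizing over any valid confidence set of copulas. Without the second property, every rule could be presented as optimistic by giving its choice a huge index.

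**Theorem 5.** *Take $K=3$, $S=2$, $d=4$ and the linear link. There are a copula and an instance sequence on which every optimistic algorithm has $\mathbb ER_T\ge\lfloor T^{1/4}\rfloor^3/320$.*

## 5 Other losses

**Corollary 6.**

*(a) The cost-sensitive Hamming loss $\ell_{a,c}$ of [16] has $\alpha\le1/2$, for every $\Pi$.*

*(b) Average precision, over all permutations of $K\ge3$ labels, has $\alpha=2/3$.*

*(c) Take the linear link and $K\ge2$, and let $\Pi$ consist of all sets of size at most $S$, where $S\ge1$. The F-measure, the Jaccard index and the subset 0/1 loss have $\alpha=3/4$ if $S=K$, and $\alpha=1$ if $S<K$.*

Scores are turned into losses by a change of sign. In (c), predicting the empty set scores $1$ when no label is relevant.

*Proof.* (a) The difference of the losses of two lists is affine in $y$, and involves only labels in those lists.

(b) Every list contains all labels, so all needed sets are free. By symmetry all lists are Pareto. The average precisions of $(1,2,3,\dots)$ and $(2,1,3,\dots)$ differ by $(y_1-y_2)/(2\sum_iy_i)$, read as $0$ at $y=0$. Its coefficient on $\{1,3\}$ is $-1/4$. By Lemma 1(iii) this difference is a sum of differences of neighbors, so some pair of neighbors needs $\{1,3\}$.

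(c) Here $\mathcal P$ is the whole simplex. Suppose the relevant set is $\emptyset$ or $\{1\}$ with equal probability. These two predictions then score $1/2$, and all others at most $1/3$. Near this law only these two can be optimal, and each is strictly better on one side. So they are neighbors with no other tie lists.

Their scores are
$$\prod_i(1-y_i)\qquad\text{and}\qquad y_1\int_0^1\prod_{i\ge2}\big(1-(1-s)y_i\big)\,d\nu(s).$$
Here $\nu$ has density $2s$ for the F-measure, is uniform for Jaccard, and is a point mass at $0$ for the 0/1 loss. The two coefficients of $y^{[K]}$ have opposite signs, so $[K]$ is needed. It is hidden if $S<K$. If $S=K$ it is costly, and no set is hidden. ∎

## 6 Technical details

We first prove the estimation and exploration lemmas behind the upper bounds, then two lemmas for the lower bounds, and finally the theorems.

The forecaster of Lemma 2 writes $F$ as a sum of masses of dyadic boxes. Few boxes can be used often, and we fit those by ridge regression. We regress the remaining features on the frequent ones, and run multiplicative weights on the residuals.

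*Proof of Lemma 2.* **Features.** Consider the intervals $(j2^{-l},(j+1)2^{-l}]\subseteq(0,1]$ with $0\le l\le\lceil\log_2T\rceil$. Let $\mathcal B$ be the set of products of $k$ such intervals, so that $|\mathcal B|\le(4T)^k$. There are $\Lambda=(\lceil\log_2T\rceil+1)^k$ shapes of boxes, and the boxes of each shape tile $(0,1]^k$. If $\theta_B$ is the mass that the copula gives to $B$, then $\sum_B\theta_B=\Lambda$ and $\|\theta\|^2\le\Lambda$.

Round $z_s$ down to the finest grid, obtaining $\tilde z_s$. Binary expansion partitions $(0,\tilde z_s]$ into at most $\Lambda$ boxes. If $\phi_s\in\{0,1\}^{\mathcal B}$ indicates these boxes, then $\theta^\top\phi_s=F(\tilde z_s)$, which is within $k/T$ of $F(z_s)$. Split $\phi_s=v_s+\psi_s$, putting the first $\tau$ uses of each box in $v$ and later uses in $\psi$. Then $\sum_sv_{s,B}^2\le\tau$ for each $B$, and at most $\Lambda J/\tau$ coordinates of $\psi$ are ever nonzero.

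**Ridge regression.** For a real sequence $a$ define
$$H_s(a)=\psi_s^\top\Sigma_s^{-1}\sum_{j<s}a_j\psi_j,\qquad\Sigma_s=\mathrm{Id}+\sum_{j\le s}\psi_j\psi_j^\top.$$
This is the Vovk–Azoury–Warmuth forecaster, and it is linear in $a$. Its guarantee [2, 25] states that if all $|a_s|\le1$, then for every $\vartheta$,
$$\sum_s(a_s-H_s(a))^2\le\sum_s(a_s-\vartheta^\top\psi_s)^2+\|\vartheta\|^2+\Gamma,\qquad\Gamma=\ln\det\Sigma_J.\tag{3}$$
By Hadamard's inequality, $\Gamma\le(\Lambda J/\tau)\ln(1+T)$. By Cauchy–Schwarz,
$$H_s(a)^2\le\psi_s^\top\Sigma_s^{-1}\psi_s\sum_{j<s}a_j^2\le\sum_{j<s}a_j^2.$$
Define the residual features $\tilde v_{s,B}=v_{s,B}-H_s(v_{\cdot,B})$. The last display and (3) with $\vartheta=0$ give
$$|\tilde v_{s,B}|\le2\sqrt\tau,\qquad\sum_s\tilde v_{s,B}^2\le\tau+\Gamma.\tag{4}$$

**The forecaster.** Let $\lambda=1/(4\sqrt\tau)$ and $W_{1,B}=1$. At step $s$ set
$$\theta_s=\Lambda W_s/\|W_s\|_1,\qquad f_s=H_s(b)+\theta_s^\top\tilde v_s,$$
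and let $\hat b_s$ be $f_s$ clipped to $[0,1]$. Then put $\chi_s=(b_s-\hat b_s)\tilde v_s$ and update $W_{s+1,B}=W_{s,B}(1+\lambda\chi_{s,B})$, as in [9]. All of this takes polynomial time.

**Analysis.** By (4), $|\lambda\chi_{s,B}|\le1/2$. Since $x-x^2\le\ln(1+x)\le x$ in this range, for every $B$,
$$\lambda\sum_s\chi_{s,B}-\lambda^2(\tau+\Gamma)\le\ln W_{J+1,B}\le\ln\|W_{J+1}\|_1\le\ln|\mathcal B|+\frac\lambda\Lambda\sum_s\theta_s^\top\chi_s.$$
Multiplying by $\theta_B/\lambda$ and summing over $B$ gives
$$\sum_s(\theta-\theta_s)^\top\chi_s\le\Lambda\Big(\frac{\ln|\mathcal B|}\lambda+\lambda(\tau+\Gamma)\Big).\tag{5}$$
Let $f^*_s=H_s(b)+\theta^\top\tilde v_s$. Clipping ensures $(b_s-\hat b_s)(f_s-\hat b_s)\le0$, so
$$(b_s-\hat b_s)^2-(b_s-f^*_s)^2\le2(b_s-\hat b_s)(f_s^*-\hat b_s)\le2(\theta-\theta_s)^\top\chi_s.\tag{6}$$
Finally let $a_s=b_s-\theta^\top v_s\in[-1,1]$. By linearity, $b_s-f_s^*=a_s-H_s(a)$. So (3) with $\vartheta=\theta$ gives
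$$\sum_s(b_s-f_s^*)^2\le\sum_s(b_s-F(\tilde z_s))^2+\Lambda+\Gamma\le\sum_s(b_s-F(z_s))^2+2k+\Lambda+\Gamma.$$
Together with (5) and (6), this bounds the regret by $O_k\big(\Lambda^2(\sqrt\tau+J/\tau)\ln T\big)$. ∎

Let $o_{I,t}\in\{0,1\}$ indicate that the estimate for $I$ is updated in round $t$. For singletons write $o_{i,t}=\mathbf 1\{i\in\hat Y_t\}$. These indicators are determined before $\xi_t$ is drawn, and $o_{I,t}\le o_{i,t}$ for $i\in I$. Put
$$e_{I,t}=\hat m_{I,t}-m_I(P_t),\qquad\mathcal E_I=\mathbb E\sum_to_{I,t}e_{I,t}^2,\qquad N_I=\mathbb E\sum_to_{I,t}.$$

**Lemma 7.** *For every label $i$,*
$$\mathcal E_{\{i\}}\le\mathcal E_0:=c_L^2\Big(R^2+\frac{d\,c'_L}{(c''_L)^2}\ln\big(1+\tfrac Td\big)\Big).$$
*For every interaction $I\in\mathcal I$ of size $k$,*
$$\mathcal E_I\le k\sum_{i\in I}\mathbb E\sum_to_{I,t}e_{\{i\},t}^2+C_k\Big(\sqrt\tau+\frac{N_I}\tau\Big)\ln^{2k+1}T,$$
*and the first term on the right is at most $k^2\mathcal E_0$.*

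*Proof.* The first bound is the argument of [16], taken in expectation. Drop the index $i$. Let $\delta_t=x_t^\top(w'_t-u)$, and let $\nabla_t$ be $o_t$ times the gradient of $w\mapsto L((2y_t-1)w^\top x_t)$ at $w'_t$. The projection does not increase the distance to $u$, so
$$\|w_{t+1}-u\|^2_{A_t}\le\|w_t-u\|^2_{A_{t-1}}+o_t\delta_t^2-\frac2{c''_L}\nabla_t^\top(w'_t-u)+\frac{c'_L}{(c''_L)^2}o_t\,x_t^\top A_t^{-1}x_t.$$
The function $\Delta\mapsto p_tL(\Delta)+(1-p_t)L(-\Delta)$ is $c''_L$-strongly convex, and its derivative vanishes at $u^\top x_t$. Hence the conditional expectation of $\nabla_t^\top(w'_t-u)$ is at least $c''_Lo_t\delta_t^2$. Now sum over $t$, using $\sum_to_tx_t^\top A_t^{-1}x_t\le\ln\det A_T\le d\ln(1+T/d)$ and $|\hat p_t-p_t|\le c_L|\delta_t|$.

For the second bound, apply Lemma 2 to the rounds with $o_{I,t}=1$, with $F=F_I$ and $z_t=(\hat p_{i,t})_{i\in I}$. The outcome $y_t^I$ has conditional mean $m_I(P_t)$. So the left side of Lemma 2 has expectation
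$$\mathcal E_I-\mathbb E\sum_to_{I,t}\big(F_I(z_t)-m_I(P_t)\big)^2.$$
The Lipschitz property gives $(F_I(z_t)-m_I(P_t))^2\le k\sum_{i\in I}e_{\{i\},t}^2$. ∎

The estimates $\hat m_{I,t}$ need not be the moments of any law. An ordinary projection would mix the errors of unobserved sets into the observed ones. In the next lemma we therefore project in a norm that depends on the exploration distribution itself.

**Lemma 8.** *Let $0<\alpha<1$, and let $\kappa$ be the largest Euclidean norm of the coefficient vector of $\ell_\pi-\ell_{\pi'}$ over all neighbors. Whatever the estimates are, $\min_qV_t(q)\le\kappa^2n^4/\gamma$.*

*Proof.* Let $\Pi^\circ$ consist of the Pareto lists and all tie lists, and put $\beta=2\gamma/(\kappa^2n^3)$. For $Q\in\mathcal P$, let $q_Q$ be the distribution on $\Pi^\circ$ proportional to $1/(1+\beta r(\pi,Q))$. Write $\|z\|_q^2=\sum_{I\in\mathcal I}\omega_I(q)z_I^2$.

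The correspondence $Q\mapsto\arg\min_{P\in\mathcal P}\|m(P)-\hat m_t\|_{q_Q}$ has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $Q$. Let $q=q_Q$, fix $P\in\mathcal P$, and put $e=\|m(P)-\hat m_t\|_q$. Since $m(Q)$ is a projection of $\hat m_t$ onto a convex set containing $m(P)$,
$$\|m(P)-m(Q)\|_q\le e.$$

Let $a_\pi=1+\beta r(\pi,Q)$, and let $\pi_0$ be a Pareto list optimal at $Q$. The normalizing constant of $q$ lies in $[1,n]$, so $1/(na_\pi)\le q(\pi)\le1/a_\pi$ on $\Pi^\circ$.

Take a Pareto list $\pi$, and a step $(\rho,\rho')$ of its path to $\pi_0$ from Lemma 1(iii). Every tie list $\rho''$ of this step has $a_{\rho''}\le a_\pi$, by Lemma 1(i). A set $I$ needed by the step either belongs to $\mathcal I_c$ or is contained in such a list. In both cases $\omega_I(q)\ge1/(na_\pi)$. Cauchy–Schwarz then gives $|\langle\ell_\rho-\ell_{\rho'},P-Q\rangle|\le\kappa e\sqrt{na_\pi}$. Summing along the path,
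$$|\langle\ell_\pi-\ell_{\pi_0},P-Q\rangle|\le\kappa n^{3/2}e\sqrt{a_\pi}\le r(\pi,Q)+\frac1\beta+\frac{\gamma e^2}2.\tag{7}$$
By Lemma 1(i), the inequality between the outer terms extends to all $\pi\in\Pi^\circ$.

Let $\pi^*$ be a Pareto list optimal at $P$. Applying (7) to $\pi\in\Pi^\circ$ and to $\pi^*$, we get
$$r(\pi,P)=r(\pi,Q)-r(\pi^*,Q)+\langle\ell_\pi-\ell_{\pi^*},P-Q\rangle\le\frac{2a_\pi}\beta+\gamma e^2.$$
Averaging over $q$ shows that $V_t(q)\le2n/\beta=\kappa^2n^4/\gamma$. ∎

For the lower bounds, fix neighbors $\pi,\pi'$ with common face $\Phi$, and a set $I$ that they need. Let $D=\ell_\pi-\ell_{\pi'}$, with the lists named so that $D[I]>0$. Let $h_I$ be the signed measure satisfying $m_J(h_I)=\mathbf 1\{J=I\}$ for all $J\subseteq[K]$. It has total mass zero, and $\langle D,h_I\rangle=D[I]$.

**Lemma 9.** *Let $\Phi_0$ be a compact subset of the relative interior of $\Phi$. There is $c_0>0$ such that the following holds for all $P\in\Phi_0$ and $0<\epsilon\le c_0$. Suppose the labels have law $P+\sigma\epsilon h_I$ for $N$ rounds with a fixed instance, where $\sigma$ is a uniform sign independent of the learner's prior information. Then the expected regret in these rounds is at least $c_0N\epsilon$ in each of three cases:*

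1. *$N\epsilon^2\le c_0$, even if all labels are observed;*
2. *$I$ is costly and $N\epsilon^3\le1$;*
3. *$I$ is hidden.*

*Proof.* Let $Q^\pm=P\pm\epsilon h_I$. By Lemma 1(ii) and compactness, there is $c_1>0$ such that, for small $\epsilon$, both laws lie in $\mathcal P$, all their entries are at least $c_1$, and every list that is not a tie list has regret at least $c_1$ under them. For every list $\rho$,
$$r(\rho,Q^+)+r(\rho,Q^-)\ge\langle\ell_\rho-\ell_{\pi'},Q^+\rangle+\langle\ell_\rho-\ell_\pi,Q^-\rangle=2r(\rho,P)+\epsilon D[I].\tag{8}$$

The law of the feedback of $\rho$ is determined by the moments $m_J$ with $J\subseteq\rho$. So it is the same under $Q^+$ and $Q^-$ unless $I\subseteq\rho$. Let $\bar N$ be the expected number of rounds, under $Q^+$, in which all of $I$ is observed. By the chain rule, the relative entropy between the two transcripts is at most $C_1\epsilon^2\bar N$ for a constant $C_1$.

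If $C_1\epsilon^2\bar N\le1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. By (8), the two expected regrets then sum to at least $N\epsilon D[I]/2$. This covers case 1, for small $c_0$, and case 3, where $\bar N=0$. In case 2 it remains to treat $\bar N>1/(2C_1\epsilon^2)$. The regret under $Q^+$ is then at least $c_1\bar N\ge c_1N\epsilon/(2C_1)$. ∎

The next lemma fits many independent copies of this testing problem into one copula. It moves along the decision boundary in a direction in which every label changes monotonically.

**Lemma 10.** *Suppose $|I|\ge2$. There are $c_2>0$, vectors $u_1,\dots,u_K\in\mathbb R^2$ of norm at most $R$, and a compact subset $\Phi_0$ of the relative interior of $\Phi$ with the following property. For every $M\ge1$ there are unit vectors $x^1,\dots,x^M$ and laws $P^1,\dots,P^M\in\Phi_0$ such that, for all $0<\epsilon\le c_2/M$ and $\sigma\in\{\pm1\}^M$, some copula gives the labels the law $P^j+\sigma_j\epsilon h_I$ at $x^j$, for every $j$.*

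*Proof.* **A direction.** The function $D$ depends on at least two coordinates. We can therefore orient the edges of the cube $\{0,1\}^K$, with parallel edges oriented alike, so that $D$ strictly increases along some edge and strictly decreases along another. For an edge $e$ from $y$ to $y'$, let $\partial e$ be the point mass at $y'$ minus the point mass at $y$.

The cube is connected, so the vectors $\partial e$ span the signed measures of mass zero. Hence
$$\mathcal K=\Big\{\sum_ef_e\,\partial e:\ f_e>0\text{ for all }e\Big\}$$
is an open convex cone in that space. The function $\langle D,\cdot\rangle$ takes both signs on $\mathcal K$, so some $v\in\mathcal K$ has $\langle D,v\rangle=0$.

**A curve.** Take $P_0$ in the relative interior of $\Phi$, and define $\Delta_i\in(-R,R)$ by $p(\Delta_i)=m_i(P_0)$. Set
$$u_i=\big(\Delta_i,\ m_i(v)/p'(\Delta_i)\big),\qquad x(s)=(\cos s,\sin s),$$
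after scaling $v$ down so that $\|u_i\|\le R$. The function $\zeta_i(s)=p(u_i^\top x(s))-m_i(P_0+sv)$ is $C^1$, with $\zeta_i(0)=\zeta'_i(0)=0$. Define
$$P(s)=P_0+sv+\sum_i\zeta_i(s)\Big(h_{\{i\}}-\frac{D[\{i\}]}{D[I]}\,h_I\Big).$$
Since $|I|\ge2$, adding $h_I$ changes no marginal. Thus $m_i(P(s))=p(u_i^\top x(s))$. Also $\langle D,P(s)\rangle=0$ and $P'(0)=v$.

Choose $\varrho,\bar f>0$ such that every mass-zero vector within $2\varrho$ of $v$ equals $\sum_ef_e\partial e$ for some $0\le f_e\le\bar f$. Then choose $s_0>0$ so small that, on $[0,s_0]$:

- $P(s)$ stays in the relative interior of $\Phi$;
- $\|P'(s)-v\|\le\varrho$;
- all entries of $P(s)$ are at least $2K\bar fs_0$.

Let $\Phi_0=P([0,s_0])$, and choose $c_2>0$ with $2c_2\|h_I\|\le s_0\min\{\varrho,K\bar f\}$.

**A monotone chain.** Put $\delta=s_0/M$, $x^j=x(j\delta)$, $P^j=P(j\delta)$ and $Q^j=P^j+\sigma_j\epsilon h_I$. The vector $(Q^{j+1}-Q^j)/\delta$ is within $2\varrho$ of $v$. Therefore
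$$Q^{j+1}-Q^j=\delta\sum_ef_{j,e}\,\partial e,\qquad0\le f_{j,e}\le\bar f.$$
Draw $Z^1\sim Q^1$. Given $Z^j=y$, move along each edge $e$ leaving $y$ with probability $\delta f_{j,e}/Q^j(y)$, and otherwise stay. These probabilities sum to at most one, because $Q^j(y)\ge K\bar fs_0$. By the display, $Z^j\sim Q^j$ for all $j$. Each coordinate of $Z^j$ is monotone in $j$, in the direction fixed by the orientation.

**The copula.** For each $i$, the events $\{Z_i^j=1\}$ are nested. List them as $E_1\subseteq\dots\subseteq E_M$, and let $E_0$ be empty and $E_{M+1}$ be the whole space. On $E_l\setminus E_{l-1}$, draw $\xi_i$ uniformly from $(\mathbb P(E_{l-1}),\mathbb P(E_l)]$. Then $\xi_i$ is uniform on $[0,1]$, and almost surely $Z_i^j=\mathbf 1\{\xi_i\le m_i(Q^j)\}$ for all $j$. Since $m_i(Q^j)=p(u_i^\top x^j)$, the law of $\xi$ is the required copula. ∎

*Proof of Theorem 3.* If $\alpha=0$, Lemma 1(iii) shows that all Pareto lists have the same loss, so any one of them is always optimal. If $\alpha=1$, the upper bound is trivial.

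**Upper bound.** Let $0<\alpha<1$. The forced rounds cost $O(T/\gamma)$. Lemma 8, with $P=P_t$ in the definition of $V_t$, gives
$$\mathbb ER_T\le O(T/\gamma)+1+\gamma\sum_{I\in\mathcal I}\mathbb E\sum_t\omega_I(q_t)\,e_{I,t}^2.$$
Given the past and $x_t$, a set $I\notin\mathcal I_c$ is updated with probability at least $\omega_I(q_t)/2$, so it contributes at most $2\gamma\mathcal E_I$. A set $I\in\mathcal I_c$ is updated with probability at least $1/(2n\gamma)$, so it contributes at most $2n\gamma^2\mathcal E_I$. We always have $N_I\le T$, and $N_I\le T/(2\gamma)$ for interactions in $\mathcal I_c$.

By Lemma 7, up to a factor $O((d+\ln^{2k}T)\ln T)$, the contributions are as follows.

| | $I\notin\mathcal I_c$ | $I\in\mathcal I_c$ |
|---|---|---|
| single label | $\gamma$ | $\gamma^2$ |
| interaction | $\gamma^2+T/\gamma$ | $\gamma^3+T/\gamma$ |

If $\gamma^j$ is the highest power that occurs, then $\alpha=j/(j+1)$. The choice $\gamma=T^{1-\alpha}$ gives $\gamma^j=T/\gamma=T^\alpha$.

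**Lower bound.** Take neighbors and a set $I$ that attain $\alpha$. Let $\epsilon=c_3T^{\alpha-1}$ for a small constant $c_3$.

Suppose first that $I$ is a single label or is hidden. Every law in $\mathcal P$ can be realized at a fixed instance $x$: take each $u_i$ parallel to $x$, and build the copula as in the last step of Lemma 10 with $M=1$. So Lemma 9 applies with $N=T$, and gives regret at least $c_0c_3T^\alpha$.

Otherwise $I$ is a free or costly interaction. Apply Lemma 10 with $M=\lfloor T^{1-\alpha}\rfloor$ and uniformly random $\sigma$. Present $x^1,\dots,x^M$ in consecutive blocks of $N=\lfloor T/M\rfloor\le2T^\alpha$ rounds. Everything seen before block $j$ is independent of $\sigma_j$, even if the $u_i$ are disclosed. If $I$ is free, then $\alpha=2/3$ and $N\epsilon^2\le2c_3^2$. If it is costly, then $\alpha=3/4$ and $N\epsilon^3\le2c_3^3$. So Lemma 9 applies to every block, and some $\sigma$ gives regret at least $c_0MN\epsilon\ge c_0c_3T^\alpha/2$. ∎

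*Proof of Theorem 4.* By (1), every monomial of $\ell_\pi-\ell_{\pi'}$ is contained in $\pi$ or in $\pi'$. So all needed sets are free. By symmetry all lists are Pareto. Two lists with different label sets differ in a monomial of degree two, so by Lemma 1(iii) some pair of neighbors needs an interaction. Hence $\alpha=2/3$. The lower bound just proved uses known $u_i$ and case 1 of Lemma 9, which allows full feedback.

For the upper bound, fix a round and drop $t$. Let $\bar G_\pi=\langle G_\pi,P_t\rangle$, let $\rho$ be an optimal list, and use the subscript $q$ for averages over $q$. The derivative of (2) toward the point mass at $\rho$ is nonpositive, so
$$\hat G_\rho-\hat G_q\le\frac{|\mathcal I|}\gamma-\sum_{I\in\mathcal I,\,I\subseteq\rho}\frac1{\gamma\,q(I)}.$$
Let $a_I=S|e_I|$ for singletons and $a_I=|e_I|$ for pairs. By (1) and the AM–GM inequality,
$$\bar G_\rho-\hat G_\rho\le\sum_{I\in\mathcal I,\,I\subseteq\rho}\Big(\frac1{\gamma\,q(I)}+\frac\gamma4q(I)a_I^2\Big),\qquad\hat G_q-\bar G_q\le\frac{|\mathcal I|}\gamma+\frac\gamma4\sum_{I\in\mathcal I}q(I)a_I^2.$$
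Add the three inequalities and sum over rounds. Since $|\mathcal I|\le K^2$,
$$\mathbb ER_T\le\frac{2K^2T}\gamma+\frac\gamma2\Big(S^2\sum_i\mathcal E_{\{i\}}+\sum_{|I|=2}\mathcal E_I\Big).$$
A displayed label belongs to fewer than $S$ displayed pairs, and $\sum_{|I|=2}N_I\le S^2T$. By Lemma 7, the bracket is at most
$$(S^2+2S)K\mathcal E_0+C_2\big(K^2\sqrt\tau+S^2T/\tau\big)\ln^5T.$$
If $S^2T\ge K^2$, this is $O(S^2Kd\ln T+K^{4/3}S^{2/3}T^{1/3}\ln^5T)$, and optimizing $\gamma$ proves the claim. Otherwise the trivial bound $R_T\le S^2T$ suffices. ∎

*Proof of Theorem 5.* Let $M=\lfloor T^{1/4}\rfloor$, $\delta=1/(8M)$ and $\epsilon=\delta/8$. Under the true copula $\mu_0$, the variables $\xi_1,\xi_2$ are independent and $\xi_3=\xi_1$. The marginals run through
$$z_1=\tfrac58+j\delta,\qquad z_2=\tfrac12+l\delta,\qquad z_3=\tfrac12(z_2+z_1z_2+\epsilon),\qquad(j,l)\in[M]^2,$$
in lexicographic order, with $M^2$ rounds at each point. Any remaining rounds are arbitrary. To realize these marginals, take $u_i$ to be the $i$th basis vector and $x_i=2z_i-1$ for $i\le3$, and use the fourth coordinate to normalize $x$.

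We have $z_3<z_2\le5/8<z_1$ and $z_1-z_3>1/16$. Under $\mu_0$ the list $(1,3)$ has expected gain $2z_1+2z_3$. This is the largest value the marginals allow, so $U_t((1,3))\le2z_1+2z_3$ always. The list $(1,2)$ gains $2z_1+z_2+z_1z_2$, which is less by $\epsilon$. The list $(3,1)$ gains less than $(1,3)$ by $z_1-z_3$, and the other lists gain no more than $(1,2)$. So every list other than $(1,3)$ has regret at least $\epsilon$.

Fix a round $t$ in the block of $z$. For $a\in\{z_1,z_2\}$, let $\varphi_a$ equal $0$ on $[0,a-\delta]$, $1/\delta$ on $(a-\delta,a]$, and $-1/(1-a)$ on $(a,1]$. Define $\mu_z$ by keeping $\xi_3=\xi_1$ and giving $(\xi_1,\xi_2)$ the density
$$1+2\epsilon\,\varphi_{z_1}(\xi_1)\,\varphi_{z_2}(\xi_2).$$
This is a copula, because $\int\varphi_a=0$, $\varphi_{z_1}\varphi_{z_2}\ge-4/\delta$ and $2\epsilon=\delta/4$.

Passing from $\mu_0$ to $\mu_z$ raises $F_{\{1,2\}}(z_1,z_2)$ by $2\epsilon$. The expected gain of $(1,2)$ then exceeds $2z_1+2z_3$. Under $\mu_z$, an optimistic algorithm therefore avoids $(1,3)$ in round $t$ with probability at least $1/2$.

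On the other hand, $F_{\{1,2\}}(a,b)$ is unchanged if $a\le z_1-\delta$ or $b\le z_2-\delta$. This covers all earlier grid points. It also covers every argument $a$ that is a marginal of label 3, since those are below $5/8$. Hence the label laws in earlier blocks are the same under $\mu_0$ and $\mu_z$.

In the current block, only the four label patterns with $y_3=0$ change. Each changes by $2\epsilon$, and each has probability at least $\frac1{16}\cdot\frac38$ under $\mu_0$. The $\chi^2$ divergence per round is thus at most $4(2\epsilon)^2\cdot128/3=1/(6M^2)$. The transcripts up to round $t$ have relative entropy at most $1/6$, and so total variation distance below $0.3$.

Under $\mu_0$, the algorithm therefore avoids $(1,3)$ with probability at least $1/5$ in each of the $M^4$ rounds. Its regret is at least $M^4\epsilon/5=M^3/320$. ∎

## 7 Conclusions

With generalized linear marginals and an unknown copula, every multilabel game has one of five regret rates. For ranking, dropping independence raises the rate from $T^{1/2}$ to $T^{2/3}$, and upper confidence algorithms do not reach the new rate.

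Our bounds match in the power of $T$ for each fixed game. We have not determined the logarithmic factors, nor the best dependence on $K$ and $S$ in Theorem 4. The rule (2) optimizes over all lists of length $S$, and we do not know what regret is achievable in time polynomial in both $K$ and $S$.
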